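# Communication Compression without Control Variates or Bounded Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased compression in distributed learning is usually stabilized by client-specific control variates. Compressed Aggregate Feedback (CAFe), due to Ortega, Huang, Li and Jafarkhani, avoids them, but its guarantee requires $\omega B^2<1$, where $\omega$ is the compression parameter and $B$ is the gradient dissimilarity. We remove this condition, and the dissimilarity assumption with it. In our method, *Folded Aggregate Feedback* (FAFe), stateless clients reduce their updates modulo a lattice before compressing them, and the server uses only aggregates. If the global loss is $L$-smooth with initial gap at most $F_0$, then $K$ compressed uploads from each of $N$ clients give a mean squared gradient norm of
$$O\!\left(\frac{LF_0}{K}\Big(1+\frac{\log(2\min\{B,N\})}{\log(1/\omega)}\Big)\right)$$
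for every $\omega<1$ and every $B\le\infty$. The client losses need only be differentiable. For $B,N\ge2$ and high dimension, we prove a matching lower bound for deterministic protocols with finite-bit messages, even those that use control variates.

**Keywords:** Distributed Learning, Federated Learning, Biased Compression, Lattices, Lower Bounds.

## 1. Introduction

A server and $N$ clients seek a stationary point of
$$f(x)=\frac1N\sum_{n=1}^N f_n(x),\qquad x\in\mathbb R^d, \tag{1}$$
where client $n$ holds the differentiable, possibly non-convex loss $f_n$. Uploads are expensive, so they are compressed, often with a biased operator. Error feedback corrects the bias by keeping a vector for each client between rounds. Such state is often unavailable in Federated Learning.

Ortega et al. [1] replace these vectors with the previous aggregate update. Their main theorem needs $\omega B^2<1$. For $\omega=0.99$, this means $B^2<1.011$, so the clients must be nearly identical. The difficulty is that compression errors scale with the local gradients, which can be far larger than their average.

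We exploit the fact that the server needs only the average, and that smoothness of $f$ confines the change in this average to a known ball. It is therefore enough to compute the change modulo a lattice whose cells are larger than the ball. Each client can discard a lattice vector before compressing, and what remains is bounded however large its gradient was.

This gives an $O(1/K)$ rate for every compression operator with no assumption on heterogeneity (Theorem 1). Heterogeneity costs a factor $\log B$ until $B$ reaches the order of $N$, and nothing more afterwards. Both regimes are optimal for deterministic finite-bit protocols (Theorem 2 and Corollary 2).

## 2. Related Work

The closest work is [1]. Its extended version [2] keeps the condition $\omega B^2<1$ and adds a variant that requires representative data at the server. Direct biased compression can diverge [3]. With client state, EF21 [4] and its refinement [5] allow arbitrary dissimilarity, but their bounds grow linearly in a mean of the local smoothness constants. See [6] for recent tight analyses of error feedback. NEOLITHIC [7] attains $\tilde O(1/((1-\omega)K))$ with exact gradients, under local smoothness and bounded heterogeneity. We borrow its repeated compression of residuals. One can also make the compressor unbiased [8, 9] and use methods such as MARINA [10], but the guarantees again depend on the local losses.

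Computing a sum by modular coding goes back to Körner and Marton [11], with a lattice version in [12]. Bonawitz et al. [13] combine modular wrapping with random rotations in secure aggregation, and observe that only the sum needs to stay in range. This is the idea behind our folding step; they do not prove an optimization rate. Modular quantization also appears in [14, 15], where the vectors of different nodes must be close to each other. Our binary tree of gradient differences is adapted from private optimization [16, 17].

Our lower bound uses the chain function of Carmon et al. [18, 19] and a volume argument in the tradition of Tsitsiklis and Luo [20]. The lower bound in [7] concerns zero-respecting algorithms and has no factor depending on $B$ or $N$. We know of no earlier $O(1/K)$ guarantee for all compression operators under smoothness of $f$ alone, with or without client state.

## 3. FAFe overview

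A client encodes a vector with $E$, and the message is decoded with $D$. We write $\mathcal C=D\circ E$.

**Definition 1.** A possibly random map $\mathcal C$ is a compression operator with parameter $\omega\in(0,1)$ if
$$\mathbb E\|\mathcal C(v)-v\|^2\le\omega\|v\|^2\qquad\text{for all }v\in\mathbb R^d. \tag{2}$$

Successive calls use fresh randomness. Simultaneous calls by different clients may be dependent.

With gradient descent, CAFe starts from $\Delta^{-1}=0$ and iterates
$$\Delta^k=\Delta^{k-1}+\frac1N\sum_n\mathcal C\big(-\gamma\nabla f_n(x^k)-\Delta^{k-1}\big),\qquad x^{k+1}=x^k+\Delta^k.$$
The following example, in the spirit of [3], shows that removing its restriction requires changing the algorithm.

**Example 1.** On $\mathbb R^2$, let $f_{1,2}(x)=\frac12\|x\|^2\pm\beta x_1x_2$ with $\beta>1$, so that $B^2=1+\beta^2$ in Assumption 2 below. Use Top-1 compression, for which $\omega=1/2$. At $x^0=(1,0)$, the gradients $(1,\pm\beta)$ compress to $(0,\pm\beta)$, which cancel. CAFe therefore stays at the non-stationary point $x^0$ for every learning rate, although $\omega B^2$ can be arbitrarily close to $1$.

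FAFe has three ingredients.

**Folding.** Fix a lattice $\Lambda\subset\mathbb R^d$ whose nonzero vectors have norm at least $1$, and such that every point of $\mathbb R^d$ is within $3/2$ of $\Lambda$ (Lemma 1). For $s>0$, let $[v]_s$ be $v$ minus a nearest point of $s\Lambda$, with ties broken by a fixed enumeration. Set $[v]_0=0$. Then
$$\|[v]_s\|\le\min\{\|v\|,\,3s/2\}. \tag{3}$$

**Refinement.** A client compresses its folded vector, then compresses the remaining error, and so on.

**Aggregate feedback on a tree.** For $t\ge1$, let $2^{\ell(t)}$ be the largest power of two dividing $t$, and put $p(t)=t-2^{\ell(t)}$. Step $t$ corrects the aggregate from step $p(t)$. Define
$$\rho_0=\sqrt{2LF_0},\qquad \rho_t=L\|x^t-x^{p(t)}\|\quad(t\ge1),$$
with $L,F_0$ as in Assumption 1 below. Let $\Pi_\rho$ be the projection onto the ball of radius $\rho$ about the origin.

> **Algorithm 1: FAFe**
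>
> **Input:** $x^0$, learning rate $\gamma$, number of steps $T$, upload counts $R_0,\dots,R_{T-1}$.
>
> For $t=0,\dots,T-1$, omitting the terms indexed by $p(t)$ when $t=0$:
>
> 1. The server broadcasts $x^t$, $x^{p(t)}$, $\rho_t$ and $R_t$.
> 2. Client $n$ computes $v_n^t=\nabla f_n(x^t)-\nabla f_n(x^{p(t)})$ and folds it to $r_{n,0}=[v_n^t]_{6N\rho_t}$.
> 3. For $j=1,\dots,R_t$, it uploads $E(r_{n,j-1})$ and sets $r_{n,j}=r_{n,j-1}-c_{n,j}$, where $c_{n,j}$ is the decoded message.
> 4. The server forms $q^t=\frac1N\sum_{n,j}c_{n,j}$ and $\hat v^t=\Pi_{\rho_t}\big([q^t]_{6\rho_t}\big)$.
> 5. The server sets $g^t=g^{p(t)}+\hat v^t$ and $x^{t+1}=x^t-\gamma g^t$.

As in CAFe, a client downloads two vectors and keeps nothing between steps. The server uses the messages only through their sum. It stores $(x^\tau,g^\tau)$ for the $O(\log T)$ indices $\tau=t,p(t),p(p(t)),\dots,0$, and nothing specific to a client.

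We measure cost by $K=\sum_tR_t$, the number of compressed uploads per client. In CAFe, this equals the number of rounds. FAFe can also run with one upload per round and no client state, since a client can recompute its residual from the broadcast and, if $\mathcal C$ is random, a public seed.

## 4. Analysis

Only the first of the following assumptions is required.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz and $f(x^0)-\inf f\le F_0$, where $L$ and $F_0$ are known.

**Assumption 2 (optional).** For some $B\ge1$ and all $x$,
$$\frac1N\sum_n\|\nabla f_n(x)\|^2\le B^2\|\nabla f(x)\|^2.$$

**Assumption 3 (optional).** For some $\tilde L\ge L$ and all $x,y$,
$$\frac1N\sum_n\|\nabla f_n(x)-\nabla f_n(y)\|^2\le\tilde L^2\|x-y\|^2.$$

When an optional assumption is not made, we set its constant to $\infty$.

Under Assumptions 1 and 2, and only when $\omega B^2<1$, the main theorem of [1] gives at its best learning rate
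$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\frac{2LF_0(1+\omega)}{K(1-\omega B^2)}. \tag{4}$$

We now state our results. All proofs are in Appendix A. Put
$$M_0=\min\{9N,B\},\qquad M_t=M=\min\{9N,B,\tilde L/L\}\quad(t\ge1),$$
$$\theta_0=\frac1{16\sqrt T},\qquad \theta_t=\frac{4^{-\ell(t)}}{16}\quad(t\ge1),\qquad R_t=\left\lceil\frac{2\ln(M_t/\theta_t)}{\ln(1/\omega)}\right\rceil. \tag{5}$$

**Theorem 1.** Under Assumption 1, for every compression operator, every $T\ge1$ and every $0<\gamma\le1/L$, FAFe with the schedule (5) satisfies
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{3F_0}{\gamma T}. \tag{6}$$
Its number of uploads per client satisfies
$$K\le T\left(1+\frac{2\ln(80M)}{\ln(1/\omega)}\right)+\frac{2\ln(M_0/M)}{\ln(1/\omega)}. \tag{7}$$

Taking $\gamma=1/L$ and $\tilde L=\infty$ gives the counterpart of (4).

**Corollary 1.** Under Assumption 1, for every $\omega\in(0,1)$ and $B\in[1,\infty]$, FAFe achieves
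$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{3LF_0}{K}\left(1+\frac{2\ln(80\min\{B,9N\})}{\ln(1/\omega)}\right). \tag{8}$$

The bound (4) diverges as $\omega B^2\uparrow1$, whereas (8) stays bounded even at $B=\infty$. Where (4) applies, (8) is never more than ten times larger, because $2\ln B<\ln(1/\omega)$ and $\ln(1/\omega)\ge2(1-\omega)/(1+\omega)$. The admissible learning rate no longer shrinks with compression.

Under Assumption 3, for $\omega\ge1/2$ and $T\ge\ln N$, Theorem 1 gives the rate
$$O\!\left(\frac{LF_0\,\log(2\min\{N,\tilde L/L\})}{(1-\omega)K}\right).$$
The corresponding bounds for stateful EF21 [4, 5] have a mean of the local smoothness constants in place of $L\log(\cdot)$. That mean can be arbitrarily large for fixed $L$ and $N$.

Finding nearest points of $\Lambda$ may be expensive. Random signs, used as in [13], avoid this cost.

**Proposition 1.** There is a variant of FAFe that broadcasts $d$ random signs per step, folds in $O(d\log d)$ time, and satisfies (6) with $3R_t$ uploads at step $t$.

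We next show that the logarithm in (8) is necessary. Definition 1 does not limit the information in a message, so we count bits.

**Definition 2.** A *deterministic $b$-bit protocol*, for real $b>0$, runs in rounds $k=0,\dots,K-1$. In round $k$, the server chooses a point $y^k$ from the previous messages, and broadcasts it together with all those messages. Client $n$ observes $f_n(y^k)$ and $\nabla f_n(y^k)$. It then sends one of at most $2^{bd}$ symbols, as a Borel function of everything it has seen. At the end, the server chooses $y^K$.

This model allows unlimited memory, control variates, and separate processing of each client's messages.

**Theorem 2.** Let $N\ge2$, $B\in[2,\infty]$, $K\ge1$ and $d\ge600K$. For every deterministic $b$-bit protocol, there are losses satisfying Assumptions 1 and 2 for which
$$\min_{0\le k\le K}\|\nabla f(y^k)\|^2\ge c\,LF_0\min\left\{1,\ \frac1K\Big(1+\frac{\log_2\min\{B,N\}}{b}\Big)\right\}, \tag{9}$$
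where $c>0$ is an absolute constant.

**Corollary 2.** Fix $N,B,K,b$ as in Theorem 2. For all sufficiently large $d$, FAFe with a suitable quantizer, for which $\omega=2^{-b/2}$, is a deterministic $b$-bit protocol that attains the right side of (9) up to an absolute constant.

Thus (9) is the minimax rate in this model, and control variates improve it by at most a constant factor.

## 5. Conclusion

Folding lets stateless clients use any compression operator under smoothness of the global loss alone. For deterministic finite-bit protocols in high dimension, heterogeneity costs $\Theta(\log\min\{B,N\})$ bits per coordinate, client and gradient step.

Our results are theoretical and, like the analysis in [1], assume exact gradients and full participation. The lower bound does not cover randomized protocols, which can benefit from averaging independent errors when $B^2\ll N$. We leave open whether they also need the factor $\log N$ when $B=\infty$.

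## Appendix A. Proofs

### A.1 Convergence of FAFe

Write
$$a^t=\nabla f(x^t),\qquad \bar v^t=\frac1N\sum_nv_n^t,\qquad \sigma_t^2=\frac1N\sum_n\|v_n^t\|^2,\qquad \xi^t=\hat v^t-\bar v^t.$$
Also put $\Gamma_0=\rho_0$, and $\Gamma_t=\rho_t+2\|a^t\|$ for $t\ge1$.

We always have $\|\bar v^t\|\le\rho_t$, whatever errors occurred earlier. For $t\ge1$, this is the smoothness of $f$. For $t=0$, it follows from
$$\inf f\le f(x^0-a^0/L)\le f(x^0)-\frac{\|a^0\|^2}{2L}.$$

We need three lemmas. The first is Rogers' greedy construction [21].

**Lemma 1.** In every dimension, there is a lattice with minimum distance at least $1$ and covering radius at most $3/2$.

*Proof.* Start with $\Lambda=\mathbb Z^d$. If some $y\in\frac13\Lambda$ has distance at least $1$ from $\Lambda$, replace $\Lambda$ by $\Lambda\cup(\Lambda+y)\cup(\Lambda-y)$. This is a lattice with minimum distance at least $1$ and one third of the covolume. The covolume cannot fall below the volume of a ball of radius $1/2$, so the process stops.

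Let $\mu$ be the final covering radius. Every point is within $\mu/3$ of $\frac13\Lambda$, and every point of $\frac13\Lambda$ is within $1$ of $\Lambda$. Hence $\mu\le\mu/3+1$. ∎

**Lemma 2.** Conditionally on the steps before $t$,
$$\mathbb E\|\xi^t\|^2\le\omega^{R_t}\min\{\sigma_t,9N\rho_t\}^2.$$

*Proof.* Drop the index $t$. If $\rho=0$, then $\hat v=\bar v=0$. Otherwise, write $r_{n,0}=v_n-6N\rho\lambda_n$ with $\lambda_n\in\Lambda$, and put $\bar r=\frac1N\sum_nr_{n,R}$. The messages telescope, so
$$q=\bar v-\bar r-6\rho\sum_n\lambda_n.$$

Suppose $\|\bar r\|<2\rho$. Then $\|\bar v-\bar r\|<3\rho$, and $3\rho$ is at most half the minimum distance of $6\rho\Lambda$. Thus $[q]_{6\rho}=\bar v-\bar r$. Since $\Pi_\rho$ is nonexpansive and fixes $\bar v$, we get $\|\xi\|\le\|\bar r\|$.

If instead $\|\bar r\|\ge2\rho$, then $\|\xi\|\le\|\hat v\|+\|\bar v\|\le2\rho\le\|\bar r\|$.

So $\|\xi\|\le\|\bar r\|$ in both cases. Jensen's inequality and $R$ applications of (2) give
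$$\mathbb E\|\bar r\|^2\le\frac{\omega^R}N\sum_n\|r_{n,0}\|^2.$$
Now apply (3) with $s=6N\rho$. ∎

**Lemma 3.** Let $\gamma\le1/L$. Run line 5 of Algorithm 1 with any estimates $\hat v^t$ such that $\|\hat v^t\|\le C_t\rho_t$ for some constants $C_t$, and
$$\mathbb E\|\xi^t\|^2\le\theta_t^2\,\mathbb E\Gamma_t^2\qquad(0\le t<T). \tag{10}$$
Then (6) holds.

*Proof.* For a random sequence $z$, let $\|z\|_T=(\sum_{t<T}\mathbb E\|z^t\|^2)^{1/2}$. By induction, the iterates and estimates are bounded, so all the norms below are finite.

Put $e^t=g^t-a^t$. Then $e^0=\xi^0$ and $e^t=e^{p(t)}+\xi^t$. Let $I_l=\{1\le\tau<T:\ell(\tau)=l\}$. The map $p$ deletes the lowest nonzero binary digit, so
$$e^t=\xi^0+\sum_{l\ge0}\sum_{\tau\in I_l}\xi^\tau\,\mathbf 1\{\tau\le t<\tau+2^l\}.$$
For fixed $l$, the intervals $[\tau,\tau+2^l)$ are disjoint. The triangle inequality and (10) give
$$\|e\|_T\le\frac{\rho_0}{16}+\sum_{l\ge0}2^{l/2}\,\frac{4^{-l}}{16}\left[\Big(\sum_{\tau\in I_l}\mathbb E\rho_\tau^2\Big)^{1/2}+2\|a\|_T\right].$$

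For $\tau\in I_l$, Cauchy–Schwarz and $\gamma L\le1$ give
$$\rho_\tau^2\le2^l\sum_{i=\tau-2^l}^{\tau-1}\|g^i\|^2.$$
These index ranges are also disjoint, so $\sum_{\tau\in I_l}\mathbb E\rho_\tau^2\le2^l\|g\|_T^2$. Summing over $l$,
$$\|e\|_T\le\frac{\rho_0}{16}+\frac18\big(\|g\|_T+2\|a\|_T\big)\le\frac{\rho_0}{16}+\frac18\big(\|e\|_T+3\|a\|_T\big).$$
Hence $\|e\|_T\le\frac1{14}\rho_0+\frac37\|a\|_T$. Using $(u+v)^2\le4u^2+\frac43v^2$, we obtain
$$\|e\|_T^2\le\frac{2LF_0}{49}+\frac{12}{49}\|a\|_T^2. \tag{11}$$

Smoothness and $\gamma L\le1$ imply
$$f(x^{t+1})\le f(x^t)-\gamma\langle a^t,g^t\rangle+\frac\gamma2\|g^t\|^2=f(x^t)-\frac\gamma2\|a^t\|^2+\frac\gamma2\|e^t\|^2.$$
Telescoping gives $\|a\|_T^2\le2F_0/\gamma+\|e\|_T^2$. With (11) and $L\le1/\gamma$, this yields $\|a\|_T^2\le100F_0/(37\gamma)\le3F_0/\gamma$. ∎

**Proof of Theorem 1.** For $t\ge1$, Assumption 3 gives $\sigma_t\le(\tilde L/L)\rho_t$, and Assumption 2 gives
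$$\sigma_t\le B\big(\|a^t\|+\|a^{p(t)}\|\big)\le B\Gamma_t.$$
For $t=0$, Assumption 2 gives $\sigma_0\le B\rho_0$. Therefore $\min\{\sigma_t,9N\rho_t\}\le M_t\Gamma_t$, whichever optional assumptions are made. By (5) and $M_t\ge1$,
$$\omega^{R_t}\min\{\sigma_t,9N\rho_t\}^2\le\theta_t^2\Gamma_t^2,\qquad \omega^{R_t}\le\theta_t^2. \tag{12}$$
Lemmas 2 and 3 now prove (6).

To count the uploads, note that
$$\sum_{t=1}^{T-1}\ell(t)=\sum_{j\ge1}\left\lfloor\frac{T-1}{2^j}\right\rfloor\le T,\qquad \sqrt T\le(5/4)^T.$$
Thus $\sum_t\ln(M_t/\theta_t)\le T\ln(16\cdot4\cdot\frac54M)+\ln(M_0/M)$. The ceilings in (5) add at most $T$, which proves (7). ∎

**Proof of Proposition 1.** Fix a step and drop its index. The case $\rho=0$ is trivial. Let $Q$ be the orthonormal discrete cosine matrix, multiplied on the right by a diagonal matrix of fresh independent uniform signs. Its entries have magnitude at most $\sqrt{2/d}$. Put $\alpha=10\rho/(\theta\sqrt d)$.

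Clients fold modulo $6N\alpha Q^\top\mathbb Z^d$. The server folds modulo $6\alpha Q^\top\mathbb Z^d$ and projects onto $Q^\top[-\alpha,\alpha]^d$. These operations are coordinatewise after a fast transform, and $\|\hat v\|\le10\rho/\theta$.

A folded vector has norm at most $\min\{\|v_n\|,30N\rho/\theta\}$. After $3R$ uploads, (12) and $\theta\le1/16$ give, conditionally on earlier steps,
$$\mathbb E\|\bar r\|^2\le\omega^{2R}\Big(\frac{10}{3\theta}\Big)^2\theta^2\Gamma^2\le\tfrac12\theta^2\Gamma^2.$$

Let $z=Q\bar v$. If $|z_i|\le\alpha$, the two-case argument of Lemma 2 in one dimension gives $|(Q\xi)_i|\le|(Q\bar r)_i|$. Otherwise, $|(Q\xi)_i|\le|z_i|+\alpha\le2z_i^2/\alpha$. The fourth moment of a sum with independent signs is at most three times its squared variance, so $\mathbb Ez_i^4\le12\rho^4/d^2$. Consequently,
$$\mathbb E\|\xi\|^2\le\tfrac12\theta^2\Gamma^2+\frac{48\rho^4}{d\alpha^2}=\tfrac12\theta^2\Gamma^2+0.48\,\theta^2\rho^2\le\theta^2\Gamma^2.$$
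Lemma 3 applies. ∎

### A.2 The lower bound and its tightness

We use three published results.

- **Chain function** ([18]; [19, Lemma 2]). For every $J\ge1$, there is $\Phi:\mathbb R^J\to\mathbb R$ with $152$-Lipschitz gradient and $\Phi(0)-\inf\Phi\le12J$ that has the following property. If $z_j=\dots=z_J=0$ for some $j\le J$, then $\partial_i\Phi(z)=0$ for all $i>j$, and $\|\nabla\Phi(z)\|>1$.
- **Urysohn's inequality** [22]. Suppose a bounded measurable set $S$ has at least the volume of a ball of radius $r$. Then its width $\sup_{w,w'\in S}\langle\phi,w-w'\rangle$, averaged over unit vectors $\phi$, is at least $2r$. (Apply the convex case to the closed convex hull.)
- **Sphere covering** [23]. For fixed $\vartheta\in(0,\pi/2)$, the unit sphere of $\mathbb R^d$ can be covered by $(\sin\vartheta)^{-d(1+o(1))}$ caps of angular radius $\vartheta$.

The next lemma will hide a new gradient direction among inputs that all produce the same messages.

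**Lemma 4.** Let $2\le m\le N$, $W=0.99m$ and $P=\lfloor N/2\rfloor$. Let $A_1,\dots,A_P$ be Borel subsets of the ball $\{\|w\|\le W\}\subset\mathbb R^d$, each with at least a fraction $m^{-d/4}$ of its volume. For every subspace $V$ of dimension at most $d/200$, there are $w_i,w_i'\in A_i$ such that
$$u=\frac1N\sum_{i=1}^P(w_i-w_i')\in V^\perp,\qquad 1\le\|u\|\le3.$$

*Proof.* Put $d_1=\dim V$ and $d_2=d-d_1$. Let $\nu_k$ be the volume of the unit ball in $\mathbb R^k$, with $\nu_0=1$. The unit ball contains the product of a ball of radius $\sqrt{1/200}$ in $V$ and a ball of radius $\sqrt{199/200}$ in $V^\perp$. Since $d_1\le d_2/199$,
$$\nu_d\ge\nu_{d_1}\nu_{d_2}\big(200^{-1/398}\sqrt{0.995}\big)^{d_2}\ge\nu_{d_1}\nu_{d_2}\,0.98^{d_2}.$$
The projection of $A_i$ onto $V$ lies in a ball of radius $W$. By Fubini's theorem and $d/4\le d_2/3$, some slice $S_i$ of $A_i$ parallel to $V^\perp$ has volume at least
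$$\frac{m^{-d/4}\nu_dW^d}{\nu_{d_1}W^{d_1}}\ge\nu_{d_2}\big(0.98\,Wm^{-1/3}\big)^{d_2}.$$

Apply Urysohn's inequality to each slice and add the results. Since $2P/N\ge2/3$, there is a single unit vector $\phi\in V^\perp$ with
$$\frac1N\sum_i\sup_{w,w'\in S_i}\langle\phi,w-w'\rangle\ge\frac23\cdot0.98\cdot0.99\,m^{2/3}>1.$$
We can therefore choose $w_i,w_i'\in S_i$ with $\|\frac1N\sum_i(w_i-w_i')\|>1$. Each term $(w_i-w_i')/N$ lies in $V^\perp$ and has norm at most $2W/N<2$. Take the first partial sum of norm at least $1$, and reset $w_i'=w_i$ in the remaining terms. ∎

**Proof of Theorem 2.** Translate so that $x^0=0$. Set
$$m=\min\{B,N\},\qquad W=0.99m,\qquad R=\left\lfloor\frac{\log_2m}{8b}\right\rfloor,\qquad J=\left\lfloor\frac K{R+1}\right\rfloor+1.$$
Pad the protocol with idle rounds that repeat $y^K$, so that its points form $J$ phases of $R+1$ rounds each.

Let $H(z)=\frac{L\lambda^2}{1368}\Phi(z/\lambda)$, where $\lambda^2=114F_0/(LJ)$. Then $H$ is $(L/9)$-smooth, $H(0)-\inf H\le F_0$, and
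$$z_J=0\quad\Longrightarrow\quad\|\nabla H(z)\|^2>\frac{LF_0}{16416\,J}. \tag{13}$$

*Step 1: the answers.* We construct orthogonal vectors $u_1,\dots,u_J$ with norms in $[1,3]$. At the start of phase $j$, the vectors $u_1,\dots,u_{j-1}$ and all earlier answers are fixed. A repeated point receives its earlier answer. For a point $y$ that first appears in phase $j$, put
$$z(y)=(\langle u_1,y\rangle,\dots,\langle u_{j-1},y\rangle,0,\dots,0).$$
Client $n$ receives the value $H(z(y))$ and the gradient
$$\sum_{i<j}\partial_iH(z(y))\,u_i+\partial_jH(z(y))\,h_{n,j}, \tag{14}$$
where its *share* $h_{n,j}$ is still to be chosen. Given the preceding messages, a client's message in this phase is a Borel function of its own share alone.

Pair client $2i-1$ with client $2i$ for $i\le\lfloor N/2\rfloor$, and give any unpaired client the share $0$. Initialize each $A_i$ to the ball of radius $W$. In each of the first $R$ rounds of the phase, classify $w\in A_i$ by the two messages that pair $i$ would send with shares $(w,-w)$. Replace $A_i$ by a class of largest volume, and append that class's messages to the transcript, along with the message of any unpaired client.

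These $R$ rounds determine all $R+1$ points of the phase. Each $A_i$ retains a fraction at least $2^{-2bdR}\ge m^{-d/4}$ of the ball. Let $V$ be the span of $u_1,\dots,u_{j-1}$ and all points of phases $1,\dots,j$. Then $\dim V\le2K+1\le d/200$. Apply Lemma 4 and set
$$h_{2i-1,j}=w_i,\qquad h_{2i,j}=-w_i',\qquad u_j=\frac1N\sum_nh_{n,j}.$$
Both $w_i$ and $w_i'$ survived every classification, and each message depends only on the sender's share and the transcript. By induction on the rounds, these shares produce the chosen messages. They also determine the messages in the last round of the phase.

*Step 2: the global loss.* Let $U=[u_1,\dots,u_J]$ and $f(x)=H(U^\top x)$. The singular values of $U$ lie in $[1,3]$. Hence $f$ satisfies Assumption 1, and $\|\nabla f(x)\|\ge\|\nabla H(U^\top x)\|$.

A point $y$ that first appears in phase $j$ is orthogonal to $u_j,\dots,u_J$. Thus $U^\top y=z(y)$, and the chain property and (13) give
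$$\nabla f(y)=\sum_{i\le j}\partial_iH(z(y))\,u_i,\qquad \|\nabla f(y)\|^2>\frac{LF_0}{16416\,J}. \tag{15}$$

*Step 3: the client losses.* For such a point, put $\zeta_n(y)=\partial_jH(z(y))\,(h_{n,j}-u_j)$. The answer (14) equals $\nabla f(y)+\zeta_n(y)$. The shares have mean $u_j$ and norms at most $W$, and $\|u_j\|\ge1$. Therefore
$$\sum_n\zeta_n(y)=0,\qquad \frac1N\sum_n\|\zeta_n(y)\|^2\le(W^2-1)\|\nabla f(y)\|^2.$$
Summing over the distinct queried points, define
$$f_n(x)=f(x)+\sum_y\langle\zeta_n(y),x-y\rangle\Big(1-\frac{\|x-y\|^2}{\eta^2}\Big)_+^2.$$
Choose $\eta>0$ so small that the balls of radius $\eta$ about these points are disjoint, and that
$$(W^2-1)\|\nabla f(y)\|^2\le(m^2-1)\|\nabla f(x)\|^2$$
for all $x$ in the ball about $y$. This is possible by continuity, since $W<m$ and $\nabla f(y)\ne0$.

The functions $f_n$ are continuously differentiable, average to $f$, and reproduce all the answers. In the ball about $y$, put $s=\|x-y\|/\eta$. There, $\nabla(f_n-f)(x)$ is $\zeta_n(y)$ multiplied by a symmetric matrix with eigenvalues $(1-s^2)^2$ and $(1-s^2)(1-5s^2)$. Both lie in $[-1,1]$, so
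$$\frac1N\sum_n\|\nabla f_n(x)\|^2=\|\nabla f(x)\|^2+\frac1N\sum_n\|\nabla(f_n-f)(x)\|^2\le m^2\|\nabla f(x)\|^2.$$
Outside the balls, $\nabla f_n=\nabla f$. Since $m\le B$, Assumption 2 holds everywhere.

Finally, $1/J\ge\frac12\min\{1,(R+1)/K\}$, and
$$R+1\ge\max\Big\{1,\frac{\log_2m}{8b}\Big\}\ge\frac19\Big(1+\frac{\log_2m}b\Big).$$
Together with (15), this proves (9). ∎

**Proof of Corollary 2.** Let $\omega=2^{-b/2}$ and $\eta=\sqrt{\omega-\omega^2}$. Cover the unit sphere by $2^{bd(1/2+o(1))}$ caps with $\sin\vartheta=\omega$.

We quantize a vector $v$ in the unit ball as follows. If $\|v\|<e^{-d}$, output $0$. Otherwise, let $\phi$ be the center of a cap containing $v/\|v\|$. Round $\langle v,\phi\rangle$ down to an integer power $\alpha$ of $1+\eta$, and output $\alpha\phi$. In this case,
$$\|v-\alpha\phi\|^2\le(\omega^2+\eta^2)\|v\|^2=\omega\|v\|^2.$$
For fixed $b$, only $O(d)$ values of $\alpha$ occur. The quantizer therefore has at most $2^{bd}$ outputs when $d$ is large.

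Run FAFe with $\gamma=1/L$, $\tilde L=\infty$ and $2R_t$ uploads at step $t$, one per round. Apply the quantizer in units of $9N\rho_t$. Residual norms never increase, so all its inputs lie in the unit ball. Each final residual has squared norm at most $\omega^{2R_t}\|r_{n,0}\|^2+(9N\rho_te^{-d})^2$. The proof of Lemma 2 and (12) give
$$\|\xi^t\|^2\le\theta_t^4\Gamma_t^2+(9Ne^{-d})^2\rho_t^2\le\theta_t^2\Gamma_t^2$$
for large $d$. Thus Lemma 3 applies.

Put $\kappa=1+4\log_2(80M_0)/b$. By (7), $T$ steps use at most $2\kappa T$ rounds. If $K\ge2\kappa$, take $T=\lfloor K/(2\kappa)\rfloor\ge K/(4\kappa)$. Some iterate then has squared gradient norm at most $12\kappa LF_0/K$. If $K<2\kappa$, use $\|\nabla f(x^0)\|^2\le2LF_0$. Since $\log_2(80M_0)\le11\log_2\min\{B,N\}$, both cases match (9) up to an absolute constant. ∎
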